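\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\def\CC{{\mathbb C}}
\def\ZZ{{\mathbb Z}}
\numberwithin{equation}{section}

\begin{document}

\title{A Short Proof of Phase Retrieval from Multiple-Window Short-Time Fourier Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of a theorem of Li, Cheng, Han, Sun and Shi: for short windows satisfying a rank condition, a signal with a connected support graph is determined, up to a global phase, by the magnitudes of its multiple-window short-time Fourier transform. Counting the roots of one polynomial and choosing one eigenvector of a shift replace all the Fourier calculations of the original proof. The same argument applies to fewer frequencies and to a larger graph.
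\end{abstract}

\section{Introduction}

Phase retrieval asks for a signal when only the moduli of its linear measurements are known. In ptychography and audio processing, those measurements are Fourier coefficients of short, overlapping sections of the signal. We study this situation for a signal ${\bf x}=(x(0),\ldots,x(N-1))^\top\in\CC^N$ with support
\begin{equation}
V({\bf x})=\{n:\ x(n)\ne0\}.
\end{equation}

Let ${\bf W}=\{{\bf w}_r\}_{r=1}^R$ be a family of nonzero $N$-periodic windows, let the separation parameter $L$ be a positive divisor of $N$, and write $\omega=e^{2\pi i/N}$. The short-time Fourier transform (STFT) of ${\bf x}$ with window ${\bf w}_r$ is
\begin{equation}\label{stft}
X_{{\bf w}_r}(Lm,k)=\frac1N\sum_{n=0}^{N-1}x(n)w_r(Lm-n)\omega^{-kn},
\end{equation}
and the measurements are
\begin{equation}\label{data}
|X_{{\bf w}_r}(Lm,k)|,
\end{equation}
where $1\le r\le R$, $0\le m\le N/L-1$ and $0\le k\le N-1$.

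Uniqueness for such data was studied by Nawab, Quatieri and Lim \cite{nawab}. For $L=R=1$ and signals without zero components, Eldar, Sidorenko, Mixon, Barel and Cohen \cite[Theorem 1]{eldar} found the moduli $|x(n)|$ from the energies of the sections, and then the relative phases from the products of their endpoints. Other results for $L=R=1$ rest on hypotheses about the zeros of the ambiguity function of the window, see \cite[Theorem 2.4]{bojarovska}, \cite{alaifari} and the account in \cite{bartusel}. Aliased versions of that method for subsampled data are developed in \cite{perlmutter}.

Li, Cheng, Han, Sun and Shi \cite[Theorem III.1]{li} extended the method of \cite{eldar} to all $L$ and $R$, and to all signals for which a certain graph on $V({\bf x})$ is connected. Theirs is the only proof of the full theorem known to us. It obtains the moduli from Parseval's identity, the convolution theorem, an aliasing identity for a second Fourier transform of length $N/L$, the inverses of $N/L$ Gram matrices, and Fourier inversion. The outcome is a fivefold sum for $|x(n)|^2$ \cite[Lemma III.4]{li}. A separate calculation with circular autocorrelations gives the phases.

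In Section \ref{sufficient.section}, we prove the theorem without any of these calculations. We keep the plan of \cite{eldar,li}, moduli first and phases second. The energy and the endpoint product of a section appear together, as two coefficients of one polynomial. The linear system for the moduli is never inverted. Its kernel is shift invariant, so it suffices to test an eigenvector of the shift at the single time $m=0$, and that test is exactly the rank hypothesis.

Both tools are classical. That $2l-1$ samples determine the Fourier intensity of a vector of length $l$ is standard, see \cite[Section 2]{beinert}. The eigenvector argument is the one behind the Popov--Belevitch--Hautus observability test \cite{hautus}, cf.\ \cite{diaz} for the link between observability and sampling. The final comparison of two signals through their quotient is as in \cite[Theorem 2.4]{bojarovska}. Our contribution is to show that these tools suffice for the whole theorem.

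In Section \ref{algorithm.section}, we read a reconstruction algorithm off the proof and record two extensions. The noise estimates of \cite{li} are not considered here.

Notation: signals and windows are functions on $\ZZ/N\ZZ$, and $\sum_n$ is a sum over one period; $\delta_n$ is the vector equal to one at $n$ and zero elsewhere.

\section{A Sufficient Condition for Phase Retrieval}\label{sufficient.section}

For each $r$, let $a_r,a_r+1,\ldots,a_r+l_r-1$ be a shortest cyclic interval containing the support of ${\bf w}_r$. The number $l_r$ is the supporting length of ${\bf w}_r$. By minimality,
\begin{equation}\label{ends}
w_r(a_r)\ne0\quad{\rm and}\quad w_r(a_r+l_r-1)\ne0.
\end{equation}
The graph $\tilde{\mathcal G}({\bf x},{\bf W},L)$ of \cite{li} has vertex set $V({\bf x})$. Two distinct vertices are adjacent if, for some $r$ and $m$, they are the endpoints
\begin{equation}\label{edge}
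n_1=Lm-a_r,\qquad n_2=Lm-a_r-l_r+1
\end{equation}
of the corresponding section. Set
\begin{equation}\label{beta}
\beta_r(k)=\frac1N\sum_n|w_r(n)|^2\omega^{-kn}
\end{equation}
and
\begin{equation}\label{matrix}
{\bf A}_p=\big(\beta_r(p+jN/L)\big)_{1\le r\le R,\ 0\le j\le L-1}.
\end{equation}

\begin{theorem}\label{main}
Suppose that
\begin{equation}\label{length}
l_r\le (N+1)/2\quad\text{for all }1\le r\le R,
\end{equation}
and
\begin{equation}\label{rank}
\operatorname{rank}{\bf A}_p=L\quad\text{for all }0\le p\le N/L-1.
\end{equation}
Then every ${\bf x}\in\CC^N$ for which $\tilde{\mathcal G}({\bf x},{\bf W},L)$ is connected is determined among all signals in $\CC^N$, up to a global phase, by the measurements \eqref{data}.
\end{theorem}

This is \cite[Theorem III.1]{li}, except that the slightly stronger bound $l_r\le N/2$ is assumed there.

For $L=R=1$, condition \eqref{rank} says that $\beta_1$ has no zeros, and the graph of a signal with full support is connected exactly when $\gcd(l_1-1,N)=1$. Thus Theorem \ref{main} contains \cite[Theorem 1]{eldar}, including its boundary case $N=2l_1-1$. For $L=N$, the case of masks, condition \eqref{rank} says that the matrix $(|w_r(n)|^2)_{r,n}$ has rank $N$.

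The rank condition enters only through the following lemma.

\begin{lemma}\label{kernel}
Assume \eqref{rank}. If ${\bf d}\in\CC^N$ satisfies
\begin{equation}\label{system}
\sum_n d(Lm-n)|w_r(n)|^2=0
\end{equation}
for all $1\le r\le R$ and $0\le m\le N/L-1$, then ${\bf d}={\bf 0}$.
\end{lemma}

We first deduce the theorem, and then prove the lemma.

\begin{proof}[Proof of Theorem \ref{main}]
Fix $r$ and $m$, let $n_1,n_2$ be as in \eqref{edge}, and put $u_j=x(n_1-j)w_r(a_r+j)$ for $0\le j\le l_r-1$. Substituting $n=n_1-j$ in \eqref{stft} gives $N^2|X_{{\bf w}_r}(Lm,k)|^2=F(\omega^k)$, where
\begin{equation}\label{poly}
F(z)=\sum_{j,j'=0}^{l_r-1}u_j\overline{u_{j'}}\,z^{j-j'}.
\end{equation}
The polynomial $z^{l_r-1}F(z)$ has degree at most $2l_r-2<N$, so its values at the $N$ points $\omega^k$ determine it. In particular, the measurements determine the coefficients of $z^0$ and $z^{1-l_r}$ in $F$, which are
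\begin{align}
S_{r,m}&=\sum_n|x(Lm-n)|^2|w_r(n)|^2,\label{energy}\\
C_{r,m}&=x(n_1)\overline{x(n_2)}\,w_r(a_r)\overline{w_r(a_r+l_r-1)}.\label{product}
\end{align}

Let ${\bf y}\in\CC^N$ have the same measurements as ${\bf x}$. By \eqref{energy}, Lemma \ref{kernel} applies to $d(n)=|x(n)|^2-|y(n)|^2$. Hence $|y(n)|=|x(n)|$ for all $n$, and we may write $y(n)=\gamma(n)x(n)$ with $|\gamma(n)|=1$. On an edge $\{n_1,n_2\}$ we have $x(n_1)x(n_2)\ne0$, so \eqref{product} and \eqref{ends} give $\gamma(n_1)\overline{\gamma(n_2)}=1$, that is, $\gamma(n_1)=\gamma(n_2)$. By connectivity, $\gamma$ is constant on $V({\bf x})$. Thus ${\bf y}$ is a unimodular multiple of ${\bf x}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{kernel}]
The shift $(T{\bf d})(n)=d(n+L)$ maps the solution space of \eqref{system} into itself, since it replaces $m$ by $m+1$ modulo $N/L$. If that space is nonzero, it therefore contains an eigenvector ${\bf d}$ of $T$. The exponentials $n\mapsto\omega^{kn}$, $0\le k\le N-1$, form a basis of eigenvectors of $T$, and their eigenvalues $\omega^{kL}$ agree exactly when the indices $k$ agree modulo $N/L$. Hence
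$$d(n)=\sum_{j=0}^{L-1}c_j\,\omega^{(p+jN/L)n}$$
for some $0\le p\le N/L-1$ and some nonzero ${\bf c}=(c_j)\in\CC^L$. By \eqref{beta}, the equations \eqref{system} with $m=0$ now read $N{\bf A}_p{\bf c}={\bf 0}$. This contradicts \eqref{rank}.
\end{proof}

\section{Reconstruction Algorithm and Extensions}\label{algorithm.section}

Under the hypotheses of Theorem \ref{main}, the proof gives the following form of the algorithm in \cite[Section IV]{li}.

\begin{itemize}
\item[1.] For each $r$ and $m$, find $S_{r,m}$ and $C_{r,m}$ by interpolating \eqref{poly}.
\item[2.] Solve the linear system \eqref{energy} for the numbers $|x(n)|^2$. The solution is unique by Lemma \ref{kernel}, and it gives $V({\bf x})$ and the graph.
\item[3.] If $V({\bf x})\ne\emptyset$, fix the global phase by setting $x(n_0)=|x(n_0)|$ at one vertex $n_0$. Along a spanning tree rooted at $n_0$, solve \eqref{product} for the value at each new vertex.
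\end{itemize}

So the recovery is constructive and, as in \cite{li}, depends on only $2NR/L$ numbers computed from the data. None of the remarks below is needed for Theorem \ref{main}.

\begin{remark}{\rm
The proof never sums over $k$. It only needs $2l_r-1$ distinct values of $\omega^k$ to determine \eqref{poly}. Theorem \ref{main} therefore remains true if, for each $r$ and $m$, one keeps any $2l_r-1$ of the $N$ frequencies.}
\end{remark}

\begin{remark}{\rm
The graph may be enlarged. For each section $(u_j)$ with at least two nonzero entries, let $s$ and $t$ be the first and last indices of such entries, and join $n_1-s$ to $n_1-t$. The edges of $\tilde{\mathcal G}({\bf x},{\bf W},L)$ are those arising with $s=0$ and $t=l_r-1$. Once $|y(n)|=|x(n)|$ is known for all $n$, the indices $s,t$ are the same for ${\bf x}$ and ${\bf y}$. The coefficient of $z^{s-t}$ in \eqref{poly} is $u_s\overline{u_t}\ne0$, so $\gamma(n_1-s)=\gamma(n_1-t)$. Hence connectivity of the larger graph suffices in Theorem \ref{main}.

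This condition is strictly weaker. Take $N=6$, $L=R=1$, ${\bf w}_1=2\delta_0+\delta_1+\delta_2$ and ${\bf x}=\delta_0+\delta_1$. Then $l_1=3$ and $|\beta_1(k)|\ge(4-2)/6>0$. The graph $\tilde{\mathcal G}({\bf x},{\bf W},1)$ has no edges, while the section with $m=1$ joins $0$ to $1$ in the larger graph.}
\end{remark}

\begin{remark}{\rm
For even $N$, no longer windows can be allowed in \eqref{length}. Take $L=R=1$ and ${\bf w}_1=\delta_0+2\delta_{N/2}$, so that $l_1=N/2+1$ and $N\beta_1(k)=1+4(-1)^k\ne0$. The two signals $\delta_0\pm i\delta_{N/2}$ have connected graphs and are not proportional. Their transforms
$$\frac1N\big(w_1(m)\pm i(-1)^kw_1(m-N/2)\big)$$
are complex conjugates, so their measurements coincide.}
\end{remark}

\section{Conclusions}

Each hypothesis of the theorem of Li, Cheng, Han, Sun and Shi is used once. The length bound lets the measurements determine a polynomial, the rank condition keeps the eigenvectors of a shift out of a kernel, and connectivity makes a phase factor constant. No inversion formula is needed.

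\end{document}
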